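# The optimal kernel for local sine-polynomial regression of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider local sine-polynomial regression with one circular predictor and constant error variance, when the degree is tuned together with the kernel. For regression functions analytic in a strip we find the best constant in the pointwise conditional risk, which has order $n^{-1}\log n$. It is approached, for every continuous positive design density, by a uniform kernel whose support does not shrink. No nonnegative weights confined to the half circle centred at the estimation point do better. Neither does any sequence of symmetric unimodal kernels of height $n^{o(1)}$, except on a meagre set of design densities. The optimal constant exceeds the linear minimax one, and for wide strips it is governed by the Laplace limit $0.6627\ldots$ We also find the corresponding constant for the von Mises kernel. Under the uniform design, a Fejér kernel escapes these bounds and approaches the linear minimax constant.

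*MSC:* 62G08, 62G20, 42C05

## 1. Introduction

When a predictor is an angle, such as a wind direction or a time of day, the regression function is periodic, and it is natural to use a periodic local model. Di Marzio et al. (2009) fit, around the estimation point $\theta$, the *sine-polynomial*

$$\beta_0+\sum_{t=1}^p\beta_t\sin^t(\cdot-\theta) \tag{1}$$

by least squares, with weights given by a circular kernel. They study bias and variance for each fixed $p$, and compare the efficiency of several kernels in density estimation.

Later work also keeps the degree fixed; see Di Marzio et al. (2014) for spheres, Tsuruta and Sagae (2017) for the wrapped Cauchy kernel, and Alonso-Pena et al. (2024) for local likelihood. In the classical theory the best kernel is Epanechnikov's, both on the line (Fan et al., 1997) and, once wrapped, for circular densities (Ameijeiras-Alonso, 2024). A fixed degree, however, cannot exploit very smooth curves, and Hall and Marron (1988) treat the order of a density kernel as a further tuning parameter. For analytic curves the minimax risk has order $n^{-1}\log n$, with a known constant (Golubev and Levit, 1996; Golubev et al., 1996). On the circle, Tsuruta (2026) reaches this rate with flat-top density estimators. We know of no such result for (1).

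In this paper we ask which kernel is best for (1) when the degree may grow, and whether the resulting estimator is efficient. The answer depends on a feature of (1) that fixed-degree expansions do not see. The fit approximates $m(\theta+\arcsin x)$ by a polynomial in $x$, and this function typically has branch points at $x=\pm1$, however smooth $m$ is. A wide window lowers the variance, but brings the fit close to these points. We solve this trade-off exactly, within the classes of weights and designs specified in Theorem 2.

Our tools come from weighted polynomial approximation (Saff and Totik, 1997). Writing a potential as a mixture of Green functions is an idea of Buyarov and Rakhmanov (1999), and our variance bound is a one-sided form of the Christoffel function asymptotics of Totik (2000). Christoffel functions are used for local polynomial density estimators by Bertin and Klutchnikoff (2026). The main new steps are an extremal inequality that singles out the uniform kernel (Lemma 6), and a perturbation argument that controls the weight given to the opposite half circle (Lemma 8).

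In Section 2 we define the risk and the constants. Section 3 contains the optimality theorems and the results for particular kernels, and Section 4 gives numerical values. Proofs are in the Appendix.

## 2. Risk and efficiency

### 2.1. Definitions

We observe $Y_i=m(\Theta_i)+\sigma\varepsilon_i$, $i=1,\dots,n$, with $\sigma>0$. The angles $\Theta_i$ are i.i.d. with a continuous, strictly positive density $f$. The errors are i.i.d., independent of the angles, with zero mean and unit variance.

Given weights $w_i\ge0$, the estimator $\hat m(\theta)=\sum_iW_iY_i$ is the intercept of the weighted least squares fit of (1). A kernel $K$ gives $w_i=K(\Theta_i-\theta)$. For a class $\mathcal M$ of regression functions put

$$R_n:=\sup_{m\in\mathcal M}\mathbb E\left[\{\hat m(\theta)-m(\theta)\}^2\mid\Theta_1,\dots,\Theta_n\right],\qquad \rho_n:=\frac{\sigma^2\log n}{2\pi nf(\theta)},$$

with $R_n=\infty$ if the fit is not unique. For $a,B>0$, let $\mathcal A_a$ be the class of real $2\pi$-periodic functions that extend analytically to $|\operatorname{Im}z|<a$ with modulus at most $B$.

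**Definition 1** (*Precision*). The precision of a sequence of estimators over $\mathcal M$, at the design $f$, is the supremum of those $c>0$ for which $\mathbb P(R_n\le\rho_n/c)\to1$. It is zero if there is no such $c$.

Thus a risk asymptotic to $\rho_n/c$ means precision $c$. Our benchmark is the regression analogue of the classical minimax constant.

**Result 1.** *For every $f$, the supremum of the precision over $\mathcal A_a$ among linear estimators is $a$. It is approached by global trigonometric least squares.*

**Proof.** See Appendix. □

Accordingly, we call precision divided by $a$ the *efficiency*.

**Definition 2** (*Regular tuning*). A regular tuning is a nonrandom sequence $(K_n,p_n)$, with $p_n\ge1$, in which $K_n$ is an even probability density, nonincreasing on $[0,\pi]$, and $K_n(0)=n^{o(1)}$.

The kernels need not belong to a single family. The last condition excludes concentration at a polynomial rate in $n$.

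**Definition 3** (*Generic design*). For $k\in\{0,1,\dots,\infty\}$ let $\mathcal F_k$ be the set of strictly positive circular densities of class $C^k$, with the $C^k$ topology. A statement holds for generic $f$ if, for each $k$, it holds outside a meagre subset of $\mathcal F_k$.

By Baire's theorem such a statement holds on a dense set of infinitely differentiable designs. The exceptional set may depend on the tuning and on $\theta$.

### 2.2. Two constants

For $0<b\le1$ define

$$h_1(b):=b\operatorname{arcsinh}\frac{\sinh a}{b},\qquad h_2(b):=b\operatorname{arccosh}\frac1b,\qquad c_U(a):=\max_b\min\{h_1(b),h_2(b)\}.$$

The function $h_1$ reflects the singularities of $m$, and $h_2$ those of the arcsine. Both are strictly concave, $h_1$ is increasing, and $h_1(b)\ge h_2(b)$ exactly when $b^2\ge1-\sinh^2a$.

Let $t_0=1.1996\ldots$ solve $t\tanh t=1$, and put $a_0:=\operatorname{arcsinh}(\tanh t_0)=0.758\ldots$ The maximum of $h_2$ is the Laplace limit $c_U^\infty:=t_0/\cosh t_0=0.6627\ldots$ Hence

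$$c_U(a)=\begin{cases}(1-\sinh^2a)^{1/2}\operatorname{artanh}(\sinh a),& a<a_0,\\ c_U^\infty,& a\ge a_0.\end{cases} \tag{2}$$

The maximizer $b_a$ is $(1-\sinh^2a)^{1/2}$ in the first case and $1/\cosh t_0$ in the second. Since $h_1(1)=a$, we always have $c_U(a)<a$.

Next, let $\mathsf K(b)$ and $\mathsf E(b)$ be the complete elliptic integrals of modulus $b$, and define

$$\bar h_j(b):=\frac1{b\,\mathsf K(b)}\int_0^bh_j(t)\frac{\mathsf E(t)}{1-t^2}\,dt,\qquad c_V(a):=\max_{0<b<1}\min\{\bar h_1(b),\bar h_2(b)\}.$$

The maximum is attained because $\bar h_2$ tends to zero at both endpoints. Since $\{t\mathsf K(t)\}'=\mathsf E(t)/(1-t^2)$, the two $\bar h_j(b)$ are averages under the same distribution, and Jensen's inequality gives $c_V(a)<c_U(a)$. For $\sinh a\ge1$ we have $c_V(a)=c_V^\infty:=\max\bar h_2$.

## 3. Local polynomial regression of growing degree

### 3.1. The optimal kernel

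**Theorem 1.** *Given $a,\epsilon>0$, take the kernel uniform on $[-\arcsin b_a,\arcsin b_a]$, and the degree*

$$p_n=\left\lfloor\frac{(1+\epsilon)\,b_a\log n}{2c_U(a)}\right\rfloor .$$

*Then, for every $f$, the precision over $\mathcal A_a$ is at least $c_U(a)/(1+\epsilon)$.*

**Proof.** See Appendix. □

This constant cannot be improved, in the following two senses.

**Theorem 2.** (i) *Let the degree and the weights $w_i\ge0$ be arbitrary functions of the design points, with $w_i=0$ when $\cos(\Theta_i-\theta)<0$. Then, for every $f$, the precision over $\mathcal A_a$ is at most $c_U(a)$.*

(ii) *For any regular tuning, the precision over $\mathcal A_a$ is at most $c_U(a)$ for generic $f$.*

**Proof.** See Appendix. □

**Remark 1.** The best efficiency that a regular tuning can guarantee at all designs is therefore $c_U(a)/a$. This is $1-a^4/6+O(a^6)$ for small $a$, and $0.6627\ldots/a$ for $a\ge a_0$. Analyticity beyond the strip of half-width $a_0$ brings no further gain. The half-width of the window in Theorem 1 does not depend on $n$, and is never below $33.5^\circ$.

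### 3.2. Von Mises and other kernels

**Theorem 3.** *Consider von Mises kernels, $K_n(u)\propto\exp(\kappa_n\cos u)$.*

(i) *Let $b$ attain $c_V(a)$, let $\epsilon>0$, and take*

$$\kappa_n=\frac{(1+\epsilon)\pi\log n}{2b\,\mathsf K(b)\,c_V(a)},\qquad p_n=\left\lfloor\frac{\kappa_n\{\mathsf K(b)-\mathsf E(b)\}}\pi\right\rfloor .$$

*Then, for every $f$, the precision over $\mathcal A_a$ is at least $c_V(a)/(1+\epsilon)$.*

(ii) *For any regular tuning with von Mises kernels, the precision over $\mathcal A_a$ is at most $c_V(a)$ for generic $f$.*

**Proof.** See Appendix. □

The saturation at $c_U^\infty$ is not a worst-case effect. It already occurs in the simplest circular–linear model.

**Theorem 4.** *Let $\mathcal M$ consist of the single function $\gamma_0+\gamma_1\cos(\cdot-\psi_0)$, where $\gamma_1\cos(\theta-\psi_0)\ne0$. For any regular tuning and generic $f$, the precision is at most $c_U^\infty$, and at most $c_V^\infty$ if the kernels are von Mises. For every $f$, these values are approached by the tunings of Theorems 1 and 3 with $\sinh a\ge1$.*

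**Proof.** See Appendix. □

Finally, we show that the exceptional designs in Theorem 2(ii) do exist. Let $F_1(u)=(1+\cos u)/(2\pi)$ be the Fejér kernel with parameter 1.

**Theorem 5.** (i) *If $f$ is uniform, the kernel $F_1$ with degree $p_n=2\lceil(1+\epsilon)\log n/(4a)\rceil$, $\epsilon>0$, has precision at least $a/(1+\epsilon)$ over $\mathcal A_a$.*

(ii) *Any regular tuning that uses $F_1$, or wrapped Cauchy kernels, has precision zero over $\mathcal A_a$ for generic $f$.*

**Proof.** See Appendix. □

**Remark 2.** The angles $\theta+u$ and $\theta+\pi-u$ have the same sine coordinate, so the fit sees a weighted average of $m$ at the two points. With $F_1$ and a uniform design, the branch points cancel exactly in this average. Part (ii) shows that the cancellation is unstable under smooth perturbations of the design.

## 4. Numerical values

Table 1 evaluates the constants. The von Mises column comes from numerical quadrature, and is not used in the proofs.

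**Table 1.** Best efficiency guaranteed at all designs, and the limiting tuning ($\epsilon\to0$) of the uniform kernel.

| $a$ | Half-width | $p_n/\log n$ | Uniform, $c_U/a$ | Von Mises, $c_V/a$ |
|---|---|---|---|---|
| 0.25 | 75.4° | 1.94 | 0.999 | 0.97 |
| 0.5 | 58.6° | 0.87 | 0.986 | 0.90 |
| 1 | 33.5° | 0.42 | 0.663 | 0.55 |
| 2 | 33.5° | 0.42 | 0.331 | 0.27 |

For wide strips $c_V^\infty\approx0.546$, so the von Mises kernel has about 82% of the precision of the uniform one. These are first-order limits on a logarithmic scale, with $a$ known, and they should not be read as finite-sample tuning rules.

## Appendix

Take $\theta=0$, and put $\ell:=(\log n)/2$ and $s:=\sinh a$. Then $n^{-1/2}=e^{-\ell}$ and $\rho_n=\sigma^2\ell/\{\pi nf(0)\}$. We write $x\lesssim y$ for $x\le n^{o(1)}y$, use $C,c$ for positive constants, and usually omit the index $n$. The *near half* of the circle is $|u|\le\pi/2$, and the *far half* is its complement.

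For a measure $\nu$ on $[-1,1]$, let $S$ be the polynomial of degree at most $p$ such that $\int SP\,d\nu=P(0)$ whenever $\deg P\le p$. Then

$$S(0)=\int S^2d\nu=\max_{\deg P\le p}\frac{P(0)^2}{\int P^2d\nu}.$$

We use two such measures.

- The *empirical* measure is $\hat\nu=n^{-1}\sum_iw_i\delta_{\sin\Theta_i}$. Its polynomial $\hat S$ gives $W_i=n^{-1}w_i\hat S(\sin\Theta_i)$.
- The *population* measure is the image of $K(u)f(u)\,du$ under the sine. Its orthonormal polynomials are $\varphi_j$, and its equivalent kernel is $L(u):=K(u)f(u)S(\sin u)$.

For a regular tuning put $H:=2\pi K(0)\ge1$ and $d:=(\ell H)^{-8}$. Both $H$ and $1/d$ are $n^{o(1)}$.

### A.1. Preliminaries

For constants $\tau,A>0$ and $J=\lceil A\ell\rceil$, define

$$\chi_\tau(z):=e^{-\ell z^2}\frac{\sin(\tau\ell z)}{\tau\ell z},\qquad\tilde\chi_\tau(u):=\chi_\tau(\sin u)\mathbb 1_{\{|u|\le\pi/2\}},\qquad D_J(u):=\frac{\sin\{(2J+1)u\}}{(2J+1)\sin u}.$$

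Chebyshev's inequality gives

$$\sum_i\tilde\chi_\tau(\Theta_i)^2=\{1+o_p(1)\}\frac{\pi nf(0)}{\tau\ell},\qquad\sum_iD_J(\Theta_i)^2\le\{1+o_p(1)\}\frac{\pi n\|f\|_\infty}{A\ell}. \tag{3}$$

By the Cauchy–Schwarz inequality,

$$\sum_iW_i\tilde\chi_\tau(\Theta_i)\to1\quad\text{implies}\quad\sigma^2\sum_iW_i^2\ge\{\tau+o_p(1)\}\rho_n. \tag{4}$$

Also, $D_J$ is a sine-polynomial of degree $2J$. So $p\ge2J$ implies $\sum_iW_iD_J(\Theta_i)=1$, and then the variance is at least $\{Af(0)/\|f\|_\infty+o_p(1)\}\rho_n$. Since $A$ is arbitrary, *a risk of order $\rho_n$ forces $p=O(\ell)$.*

**Lemma 1.** *For a regular tuning and a trigonometric polynomial $T$ of degree $O(\ell)$,*

$$\sup K|T|\le C\ell^2H^2\int K|T|.$$

*In particular, a set of measure $O(\ell\sqrt d)$ carries a vanishing fraction of $\int Kf|T|$.*

**Proof.** On an arc $I$ of length at most $\pi$, Videnskii's inequality states that $\max_I|T'|\le CD^2|I|^{-1}\max_I|T|$ for degree at most $D$, $D\ge2$ (Borwein and Erdélyi, 1995, Section 5.1). Hence $\max_I|T|\le CD^2|I|^{-1}\int_I|T|$.

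Let $\eta=1/\{4K(0)\}$. At most half the mass of $K$ lies in $[-\eta,\eta]$, so $K(\eta)\ge1/(4\pi)$. For $u\in[0,\pi]$ take $I=[0,v]$ with $v=\max(u,\eta)$. Then $K(u)\le2HK(v)$, $K\ge K(v)$ on $I$, and $|I|\ge\pi/(2H)$. This gives the bound, and negative $u$ is symmetric. □

**Lemma 2.** *For a regular tuning with $p=O(\ell)$ we have $S(0)\lesssim1$, $\int|L|\lesssim1$, and*

$$\sum_iW_i^2\le K(0)\hat S(0)/n,\qquad\hat S(0)=S(0)\{1+o_p(1)\}.$$

*For nonrandom, uniformly bounded functions $g=g_n$,*

$$\sum_iW_ig(\Theta_i)-\int Lg=O_p(\ell^2H^2e^{-\ell}).$$

**Proof.** Let $\boldsymbol\varphi=(\varphi_0,\dots,\varphi_p)^{\mathsf T}$. Lemma 1, applied to squares, gives $\Lambda:=\sup_uK(u)|\boldsymbol\varphi(\sin u)|^2\le C\ell^2H^2$. Thus $S(0)=|\boldsymbol\varphi(0)|^2\le2\pi\Lambda$, and $\int|L|\le CS(0)^{1/2}$.

The matrix $\boldsymbol G=\int\boldsymbol\varphi\boldsymbol\varphi^{\mathsf T}d\hat\nu$ satisfies $\mathbb E\|\boldsymbol G-\boldsymbol I\|^2\le\Lambda^2/n$, and $\hat S(x)=\boldsymbol\varphi(0)^{\mathsf T}\boldsymbol G^{-1}\boldsymbol\varphi(x)$. This proves the claim on $\hat S(0)$. The bound on $\sum W_i^2$ follows from $K\le K(0)$.

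Let $r$ be the residual of $g$ after projection on the sine-polynomials of degree $p$ in $L^2(Kf)$. Then

$$\sum_iW_ig(\Theta_i)-\int Lg=\boldsymbol\varphi(0)^{\mathsf T}\boldsymbol G^{-1}\boldsymbol\xi,\qquad\boldsymbol\xi:=\frac1n\sum_iK(\Theta_i)r(\Theta_i)\boldsymbol\varphi(\sin\Theta_i). \tag{5}$$

The summands are centred, so $\mathbb E|\boldsymbol\xi|^2\le C\Lambda\|g\|_\infty^2/n$. □

**Lemma 3.** *Fix $\eta>0$ and $\tau_2>\tau_1>0$. If $\psi$ is analytic for $|z|<2\eta$, with $|\psi(z)|\le A_ne^{\tau_1\ell|\operatorname{Im}z|}$, then*

$$|\psi(0)|\le\Big(\frac{\tau_2\ell}\pi\int_{-\eta}^\eta|\psi|^2\Big)^{1/2}+CA_ne^{-c\ell}.$$

**Proof.** Take $0<y<\min(\eta,\tau_2-\tau_1)$. Let $\Gamma_\pm$ be the polygonal paths through $-\eta$, $-\eta\pm iy$, $\eta\pm iy$, $\eta$. The residue theorem gives

$$\frac{\tau_2\ell}\pi\int_{-\eta}^\eta\psi\chi_{\tau_2}=\psi(0)+\sum_\pm\pm\frac1{2\pi i}\int_{\Gamma_\pm}\psi(z)e^{-\ell z^2\pm i\tau_2\ell z}\frac{dz}z.$$

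Both path integrals are $O(A_ne^{-c\ell})$. Now use the Cauchy–Schwarz inequality and $\int\chi_{\tau_2}^2\le\pi/(\tau_2\ell)$. □

**Proof of Result 1.** Let $A<1/a$. The function $Be^{-aJ}D_J(u/2)$ belongs to $\mathcal A_a$, so positive precision forces $\sum_iW_iD_J(\Theta_i/2)\to1$ in probability. Since $\sum_iD_J(\Theta_i/2)^2=\{1+o_p(1)\}\pi nf(0)/(A\ell)$, the precision is at most $1/A$.

Conversely, fit trigonometric polynomials of degree $J$, with $A>1/a$. They satisfy $|T(z)|\le\|T\|_\infty e^{J|\operatorname{Im}z|}$. Lemma 3, and the proof of Lemma 2 with constant $K$, bound the variance by $\{A+o_p(1)\}\rho_n$. Fourier truncation bounds the bias by $Ce^{-aJ}(1+\sum|W_i|)=o_p(e^{-\ell})$. □

### A.2. Upper bounds on the risk

Let $g_t$ be the Green function of the complement of $[-t,t]$, with pole at infinity. It vanishes on $[-t,t]$, and

$$g_t(iy)=\operatorname{arcsinh}(y/t)\quad(y>0),\qquad g_t(x)=\operatorname{arccosh}(|x|/t)\quad(|x|\ge t).$$

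Let $\lambda$ be a measure on $(0,b]$, $b<1$, with mass $M>0$ and $\tau:=\int t^{-1}d\lambda<\infty$. The function $V_0:=\int g_t\,d\lambda(t)$ is continuous, since $g_t(z)\le|z|/t$. It has the form $C_0+\int\log|z-x|\,d\mu_0(x)$, where $\mu_0$ is a mixture of arcsine laws, of mass $M$.

Say that a regular tuning *has profile* $V_0$ if $p=\lfloor M\ell\rfloor$ and

$$K(u)\le K(0)e^{-2\ell V_0(\sin u)}\quad\text{for all }u,$$

with equality for $|u|\le\arcsin b$, and if on that arc $V_0(\sin u)$ agrees with an entire function $q(u)$. We need two facts about such tunings.

(a) If $\deg P\le p$, then $|P(z)|\le C\ell He^{\ell V_0(z)}\{\int P^2d\nu/K(0)\}^{1/2}$ for all $z$. On $[-b,b]$ this is Lemma 1. Elsewhere it follows from the maximum principle for $\log|P|-\ell V_0$.

(b) Let $T$ have degree $p$ or $p+1$, leading coefficient $e^{\ell C_0}$, and zeros at equally spaced quantiles of $\mu_0$. Then $\ell^{-1}\log|T|\to V_0$ locally uniformly off $[-b,b]$. Moreover $|T|\lesssim e^{\ell V_0}$ uniformly on $[-1,1]$, by the principle of descent and the continuity of $V_0$.

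**Lemma 4.** *If a regular tuning has profile $V_0$, and $\min\{V_0(is),V_0(1)\}>1$, then its precision over $\mathcal A_a$ is at least $1/\tau$ for every $f$.*

**Proof.** *Variance.* The function $V_0(\sin z)-\operatorname{Re}q(z)$ is harmonic in a small upper half-disc about $0$, and vanishes on the diameter. Its normal derivative at $0$ is $\tau$. By reflection, for any $\tau_1>\tau$ it is at most $\tau_1|\operatorname{Im}z|$ near $0$.

Apply Lemma 3 to $\psi(z)=P(\sin z)e^{-\ell q(z)}$, using (a). Letting $\tau_2\downarrow\tau$ and $\eta\downarrow0$, we get $K(0)S(0)\le\{\tau+o(1)\}\ell/\{\pi f(0)\}$. By Lemma 2 the variance is at most $\{\tau+o_p(1)\}\rho_n$.

*Bias.* The sine maps the rectangle $|\operatorname{Re}z|<\pi/2$, $|\operatorname{Im}z|<a$ conformally onto a domain $\Omega$. This is the interior of the ellipse with semi-axes $\cosh a$ and $s$, with the real points $|x|\ge1$ removed. For $m\in\mathcal A_a$, the function $g=m\circ\arcsin$ is analytic on $\Omega$ and bounded by $B$.

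The level curve of $g_t$ through $is$ has semi-axes $(s^2+t^2)^{1/2}$ and $s$, so it lies within that ellipse. Hence $V_0\ge\min\{V_0(is),V_0(1)\}$ outside $\Omega$. Fix $v$ strictly between $1$ and this minimum. Choose two disjoint Jordan curves in $\Omega$, each enclosing $[-b,b]$ and the compact set $\{V_0\le v\}$.

Let $P$ interpolate $g$ at the zeros of the polynomial $T$ in (b), of degree $p+1$. Each $x\in[-1,1]$ is at distance at least $c$ from one of the curves, say $\Gamma$. Hermite's formula gives

$$\left|P(x)-g(x)\mathbb 1_{\{x\text{ inside }\Gamma\}}\right|=\left|\frac{T(x)}{2\pi}\oint_\Gamma\frac{g(z)\,dz}{(z-x)T(z)}\right|\lesssim e^{\ell\{V_0(x)-v\}}.$$

If $u$ is in the near half and $x=\sin u$ is inside $\Gamma$, then $g(x)=m(u)$. In all other cases $K(u)\le K(0)e^{-2\ell v}$; in the far half this follows from $K(u)\le K(\pi/2)$. Therefore, uniformly over $\mathcal A_a$,

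$$\sup_u\{K(u)/K(0)\}^{1/2}|m(u)-P(\sin u)|\lesssim e^{-\ell v}.$$

The estimator reproduces $P$, and $\sum_{i:w_i>0}|W_i|\{K(0)/w_i\}^{1/2}\le\{K(0)\hat S(0)\}^{1/2}=O_p(\ell^{1/2})$. So the maximal bias is $o_p(e^{-\ell})$. □

**Proof of Theorem 1.** Use Lemma 4 with $\lambda=M\delta_{b_a}$, $M=(1+\epsilon)b_a/c_U(a)$ and $q=0$. Then $\tau=(1+\epsilon)/c_U(a)$ and $\min\{V_0(is),V_0(1)\}=1+\epsilon$. □

**Proof of Theorem 3(i).** Put

$$N(t):=\frac{\mathsf K(t)-\mathsf E(t)}\pi=\frac1\pi\int_0^{\pi/2}\frac{t^2\sin^2\phi\,d\phi}{(1-t^2\sin^2\phi)^{1/2}},\qquad N'(t)=\frac{t\,\mathsf E(t)}{\pi(1-t^2)}.$$

Integration by parts gives $\int_0^xg_t(x)\,d(t^{2j})=x^{2j}\int_0^{\pi/2}\sin^{2j-1}$. Expand $N$ in powers of $t$ and use Wallis's identity $\int_0^{\pi/2}\sin^{2j}\int_0^{\pi/2}\sin^{2j-1}=\pi/(4j)$. This yields

$$\int_0^1g_t(x)\,dN(t)=\tfrac12\{1-(1-x^2)^{1/2}\},\qquad|x|\le1.$$

So the von Mises kernel with $\kappa=\bar\kappa\ell$, and degree $\lfloor\kappa N(b)\rfloor$, has profile

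$$V_0=\bar\kappa\int_0^bg_t\,dN(t),\qquad\text{with}\quad\tau=\frac{\bar\kappa\,b\,\mathsf K(b)}\pi,\quad V_0(is)=\tau\bar h_1(b),\quad V_0(1)=\tau\bar h_2(b). \tag{6}$$

The stated tuning has $\tau=(1+\epsilon)/c_V(a)$, and Lemma 4 applies. □

### A.3. Lower bounds on the risk

In the next lemma $\nu=\nu_n$ is any finite measure on $[-1,1]$ with more than $p$ support points and no atom at $0$. Define

$$F(z):=\int\frac{xS(x)}{z-x}\,d\nu(x),\qquad z\notin[-1,1].$$

**Lemma 5.** *Suppose $p=O(\ell)$ and $\int|S|\,d\nu\lesssim1$. Then $F$ has at most one zero, which is real and simple. Along a subsequence, $-\ell^{-1}\log|F|$ converges locally uniformly, off $[-1,1]$ and a finite real set $Z$, to a limit $V\ge0$. Either $V\equiv\infty$, or*

$$V(z)=\mathrm{const}+\int\log|z-x|\,d\mu(x),$$

*where $\mu$ is the limit of $\ell^{-1}$ times the counting measure of the zeros of $S$ in $[-1,1]$. The limit $\tau(V):=\lim_{y\downarrow0}V(iy)/y$ exists in $[0,\infty]$, and*

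$$\int\chi_{\tau_1}S\,d\nu\to1\qquad\text{for every }0<\tau_1<\tau(V).$$

**Proof.** The polynomial $xS$ is orthogonal to all polynomials of degree below $p$, so it has at least $p$ zeros in $[-1,1]$. Thus all zeros of $S$ are real, and at most one lies outside $[-1,1]$.

As a function of $x$, the quotient $x\{S(z)-S(x)\}/(z-x)$ has degree at most $p$ and vanishes at $0$. Hence

$$F(z)S(z)=\int\frac{xS(x)^2}{z-x}\,d\nu(x)=\frac{\alpha_1+\alpha_2\,\mathcal C(z)}z. \tag{7}$$

Here $\alpha_j=\int x^jS^2d\nu$, so $\alpha_2>0$, and $\mathcal C$ is the Cauchy transform of a probability measure on $[-1,1]$. Such a transform is nonreal off the real axis. On $\mathbb R\setminus[-1,1]$ it is injective with nonzero derivative. This proves the claim on the zeros of $F$.

Pass to a subsequence along which the following converge: the scaled counting measures, the exterior zero of $S$ (possibly to infinity), $\mathcal C$, and $(\alpha_1,\alpha_2)/\max(|\alpha_1|,\alpha_2)$. The normalized numerator in (7) then has a limit with at most one zero. Let $Z$ consist of this zero and the limit of the exterior zero. Off $[-1,1]\cup Z$,

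$$-\ell^{-1}\log|F(z)/F(i)|\to\int\log\frac{|z-x|}{|i-x|}\,d\mu(x).$$

Also $|F(z)|\lesssim1/\operatorname{dist}(z,[-1,1])$. So along a further subsequence $V$ exists and is nonnegative.

If $V$ is finite, its Poisson representation in the upper half-plane is

$$\frac{V(x+iy)}y=c_0+\int\frac{d\varsigma(t)}{(t-x)^2+y^2},\qquad c_0\ge0,\ \varsigma\ge0.$$

Hence $\tau(V)$ exists. Fix $\tau_1<\tau_2<\tau(V)$. By Fatou's lemma there is $\eta\in(0,1)$ such that $V(x+iy)\ge\tau_2y$ for $|x|\le\eta$ and $0<y\le\eta$. This also holds if $V\equiv\infty$.

Choose $y<\min(\eta,\tau_2-\tau_1)$ with $\tau_1y+y^2<\eta^2$. On the rectangle with vertices $\pm2\pm iy$, Cauchy's formula gives

$$\int\chi_{\tau_1}S\,d\nu-1=\frac1{2\pi i}\oint\chi_{\tau_1}(z)F(z)\frac{dz}z.$$

On this contour $|\chi_{\tau_1}(z)|\le C\exp[\ell\{\tau_1y+y^2-(\operatorname{Re}z)^2\}]$. Moreover $|F|\lesssim e^{-\ell\tau_2y}$ where $|\operatorname{Re}z|\le\eta$, and $|F|\lesssim1$ elsewhere. So the integral tends to zero. □

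The next lemma shows that every such $V$ is dominated, at the relevant points, by the profile of a uniform kernel.

**Lemma 6.** *Let $V$ be as in Lemma 5, with $\tau=\tau(V)<\infty$ and $V\not\equiv0$. There is $b\in(0,1]$ such that*

$$V(iy)\le\tau b\,g_b(iy)\quad(y>0),\qquad\tfrac12\{V(t)+V(-t)\}\le\tau b\,g_b(t)\quad(t>1).$$

**Proof.** Replacing $V(z)$ by $\{V(z)+V(-z)\}/2$, we may assume that $\mu$ is symmetric. Its mass $M$ is positive, since a positive constant has $\tau=\infty$. By upper semicontinuity, the potential $V$ is nonnegative on the whole plane. The minimum principle gives $V\ge Mg_1$, so $\tau\ge M$. Put $b:=M/\tau$.

Let $w(z):=(1-b^2/z^2)^{-1/2}$. It maps the complement of $[-b,b]$ in the Riemann sphere onto the right half-plane, identifying $z$ with $-z$. Define the Green potential

$$\Phi(z):=\frac12\int_{b<|x|\le1}\log\left|\frac{w(x)+w(z)}{w(x)-w(z)}\right|d\mu(x)\ge0.$$

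The logarithmic singularities cancel in $U:=V-Mg_b+\Phi$, so $U$ is harmonic off $[-b,b]$, including at infinity. Since $U\ge-Mg_b$, and $g_b$ vanishes on $[-b,b]$, the minimum principle gives $U\ge0$. As $U$ is even, it is a nonnegative harmonic function of $w$ in the right half-plane. By the Poisson representation, $U/w$ is nonincreasing for $w>0$.

For $0<w<w(1)$, on the other hand,

$$\frac\Phi w=\int_{b<|x|\le1}\frac{\operatorname{artanh}\{w/w(x)\}}w\,d\mu(x)$$

is nondecreasing. (If $b=1$, then $\Phi=0$ and $w(1)=\infty$.) Therefore $(V-Mg_b)/w$ is nonincreasing on $(0,w(1))$.

For $z=iy$ and $y\downarrow0$ we have $w\sim y/b$, so this ratio tends to $\tau b-M=0$. It is thus nonpositive on $(0,w(1))$. That interval contains $w(iy)$ for all $y>0$, and $w(t)$ for all $t>1$. □

Consider the two conditions

$$\text{(I)}\quad V(iy)\ge1\ \text{ for }y>s;\qquad\qquad\text{(II)}\quad V(t)\ge1\ \text{ for }1<|t|<2,\ t\notin Z.$$

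Letting $y\downarrow s$ and $t\downarrow1$ in Lemma 6, we find that

$$\text{(I) and (II) imply }\tau(V)\ge1/c_U(a),\qquad\text{(II) alone implies }\tau(V)\ge1/c_U^\infty. \tag{8}$$

**Lemma 7.** *Let $\zeta$ be a finite signed measure on $[-1,1]$ that annihilates polynomials of degree at most $j$. Put $\mathcal C_\zeta(t)=\int(t-x)^{-1}d\zeta(x)$. For any polynomial $Q$ of degree below $j$,*

$$\int(1-x^2)^{1/2}Q(x)\,d\zeta(x)=-\frac1\pi\int_{|t|>1}\operatorname{sgn}(t)(t^2-1)^{1/2}Q(t)\,\mathcal C_\zeta(t)\,dt.$$

**Proof.** Apply Cauchy's formula to $(1-z^2)^{1/2}Q(z)$ on a large disc slit along the real rays $|t|\ge1$, and integrate against $\zeta$. The contribution of the circle vanishes in the limit, because $\mathcal C_\zeta(z)=O(|z|^{-j-2})$. □

**Proof of Theorem 2(i).** Fix $c'>c_U(a)$ and $\tau_1\in(1/c',1/c_U(a))$. Take $A>2\|f\|_\infty/\{c'f(0)\}$. There are events, with probability tending to one, on which no $\sin\Theta_i$ vanishes and (3) holds for $\tau_1$ and $A$ with nonrandom $o(1)$ terms.

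Suppose that, for infinitely many $n$, some design in these events admits weights and a degree with $R_n\le\rho_n/c'$. We derive a contradiction. Along this sequence $p=O(\ell)$ and $\sum|W_i|\le(n\sum W_i^2)^{1/2}=O(\ell^{1/2})$. So Lemma 5 applies to $\hat\nu$.

For $y>s$, the real and imaginary parts of $\sin u/(iy-\sin u)$ are multiples of members of $\mathcal A_a$. The bias at this function is $F(iy)$. Hence $|F(iy)|\lesssim e^{-\ell}$, which gives (I).

If $p\le3$ along a subsequence, then $V$ is constant, and (II) follows from (I). Otherwise apply Lemma 7 to $d\zeta=x\hat S\,d\hat\nu$, for which $\mathcal C_\zeta=F$. Since $F$ has at most one zero, there is a polynomial $Q$ of degree at most two, with largest coefficient of modulus one, such that $\operatorname{sgn}(t)Q(t)F(t)\ge0$ for $|t|>1$. All the weight lies in the near half, so the left side in Lemma 7 is the bias at $\sin u\cos u\,Q(\sin u)$. Therefore

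$$\int_{|t|>1}(t^2-1)^{1/2}|Q(t)F(t)|\,dt\lesssim e^{-\ell}.$$

The integral of $|Q|$ over any fixed interval is bounded below, so locally uniform convergence gives (II).

By (8), $\tau(V)>\tau_1$. Lemma 5 and (4) now give $R_n\ge\{\tau_1+o(1)\}\rho_n$, a contradiction. Thus $\mathbb P(R_n\le\rho_n/c')\to0$. □

From now on $\nu$ is the population measure.

**Lemma 8.** *Fix a regular tuning. For generic $f$, if the precision at the single function $\cos u$ is positive, then $p=O(\ell)$ and the following hold.*

(i) *Every subsequential limit $V$ in Lemma 5 satisfies* (II).

(ii) *For every such $V$, the precision over any class is at most $1/\tau(V)$.*

(iii) *There is no subsequence along which $K(0)\lesssim K(\pi-d)$.*

**Proof.** We may assume $p=O(\ell)$, since otherwise the precision is zero at every design. Lemma 2 then verifies the hypotheses of Lemma 5.

*Step 1: the exceptional set.* The quantity $\beta_n(f):=\int L(u)\cos u\,du-1$ is continuous in $f$, and is unchanged if $f$ is multiplied by a constant. Put $\epsilon_n:=\ell^3H^2e^{-\ell}$. By Lemma 2, positive precision implies that $f$ belongs to one of the closed sets

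$$\mathcal G_{n_0}:=\{f\in\mathcal F_k:\ |\beta_n(f)|\le\epsilon_n\text{ for all }n\ge n_0\}.$$

The union of their boundaries is meagre. So we may suppose that $f$ is interior to some $\mathcal G_{n_0}$.

*Step 2: perturbing the design.* Let $r(u)=\cos u-P(\sin u)$ be the residual of the cosine after projection in $L^2(Kf)$. Let $\delta$ be the convolution of $\operatorname{sgn}\{S(\sin u)r(u)\}$ with a smooth probability density of width $d$. Then $|\delta|\le1$ and $\|\delta\|_{C^j}\le C_jd^{-j}$. The function $\delta$ differs from that sign only on a set of measure $O(\ell d)$. By Lemma 1, $\int\delta Lr\ge\frac12\int|Lr|$ for large $n$.

Every neighbourhood of $f$ contains a $C^j$ ball, intersected with $\mathcal F_k$, for some finite $j$. Hence there is $t_n\in(0,1/2]$, with $1/t_n\lesssim1$, such that $\beta(t):=\beta_n(f\{1+t\delta\})$ satisfies $|\beta(t)|\le\epsilon_n$ for $|t|\le t_n$. The normal equations give

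$$\beta(t)=\beta(0)+t\,\boldsymbol\varphi(0)^{\mathsf T}(\boldsymbol I+t\boldsymbol A)^{-1}\boldsymbol v,\qquad\boldsymbol A=\int\delta Kf\,\boldsymbol\varphi\boldsymbol\varphi^{\mathsf T},\quad\boldsymbol v=\int\delta Kfr\,\boldsymbol\varphi,$$

where $\boldsymbol\varphi$ is evaluated at $\sin u$ in the integrals. Here $\|\boldsymbol A\|\le1$ and $|\boldsymbol v|\le C$, so all Taylor coefficients of $\beta$ are uniformly $\lesssim1$.

The Taylor polynomial of degree $\lceil2\ell\rceil$ is therefore bounded by $2\epsilon_n$ on $[-t_n,t_n]$, for large $n$. Bernstein's inequality gives $|\beta'(0)|\le2\lceil2\ell\rceil\epsilon_n/t_n$. As $\beta'(0)=\int\delta Lr$, we conclude that

$$\int|Lr|\lesssim e^{-\ell}. \tag{9}$$

*Step 3: comparing $S$ with $\varphi:=\varphi_{p+3}$.* The polynomial $xS$ is a linear combination of $\varphi_p$ and $\varphi_{p+1}$. By interlacing (Szegő, 1975, Section 3.3), the functions counting the zeros of $S$ and of $\varphi$ in $(-\infty,y]$ differ by at most an absolute constant.

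For real $|x|\le2$, the function $y\mapsto\log\{\max(|x-y|,d)/|i-y|\}$ vanishes at infinity and has total variation $O(\log(1/d))$. Integrating it by parts against the difference of the counting functions gives

$$d^{C}\le\left|\frac{\varphi(x)S(i)}{S(x)\varphi(i)}\right|\le d^{-C}$$

whenever $x$ is at distance at least $d$ from the zeros of $S\varphi$.

The angles whose sines are closer than $d$ to these zeros form a set of measure $O(\ell\sqrt d)$. By Lemma 1, therefore, $1=\int\varphi^2d\nu\ge\frac12d^{2C}|\varphi(i)/S(i)|^2S(0)$. Since $S(0)\ge1/\|f\|_\infty$, it follows that

$$|\varphi(x)|\lesssim|S(x)| \tag{10}$$

uniformly over such $x$. Lemma 1, (9) and (10) now give $\int Kf|\varphi(\sin u)r(u)|\,du\lesssim e^{-\ell}$.

*Step 4: the far half.* For $u$ in the far half put $u^*=\pi-u$. Then $\sin u^*=\sin u$, $K(u)\le K(u^*)$, and $r(u^*)-r(u)=2|\cos u|$. As $f$ is bounded above and below, (9) and Step 3 give

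$$\int_{\rm far}Kf\,\{|S(\sin u)|+|\varphi(\sin u)|\}\,|\cos u|\,du\lesssim e^{-\ell}. \tag{11}$$

*Proof of* (i). Let $Q(x)$ be $1$ or $x$. Since $\varphi$ is orthogonal to $QP$, we have $\int Kf\varphi Q\cos u\,du=\int Kf\varphi Qr\,du$. By Step 3 and (11),

$$\left|\int(1-x^2)^{1/2}Q\varphi\,d\nu\right|\lesssim e^{-\ell}.$$

Apply Lemma 7 with $d\zeta=\varphi\,d\nu$. Orthogonality gives $\mathcal C_\zeta(t)=\varphi(t)^{-1}\int\varphi^2(t-x)^{-1}d\nu$. This has constant sign on each ray, and modulus at least $1/\{(|t|+1)|\varphi(t)|\}$. For one of the two choices of $Q$, the integrand in Lemma 7 has the same sign on both rays.

Since $|\varphi|$ increases outwards along each ray, we obtain $1/|\varphi(t)|\lesssim e^{-\ell}$ for each fixed $|t|>1$. By (7) and (10), for $1<|t|<2$ with $t\notin Z$,

$$|F(t)|\le\frac{S(0)}{(|t|-1)|S(t)|}\lesssim e^{-\ell}.$$

This is (II).

*Proof of* (ii). Let $\tau_1<\tau(V)$. Lemma 5 gives $\int L(u)\chi_{\tau_1}(\sin u)\,du\to1$. Since $|\chi_{\tau_1}(\sin u)|\le2|\cos u|+e^{-\ell/2}$, the far half is negligible by (11). So $\int L\tilde\chi_{\tau_1}\to1$. Lemma 2 and (4) show that the variance is at least $\{\tau_1+o_p(1)\}\rho_n$ along the subsequence.

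*Proof of* (iii). Suppose $K(0)\lesssim K(\pi-d)$. Then $K(u^*)\lesssim K(u)$ for all $u$ in the far half at distance at least $d$ from $\pi$. By Lemma 1, the $d$-neighbourhoods of $0$ and $\pi$ carry a vanishing fraction of $\int|L\cos u|$. Then (11) gives $\int|L\cos u|\lesssim e^{-\ell}$, contradicting $\beta_n(f)\to0$. □

**Proof of Theorem 2(ii).** We may assume that the precision is positive. The class $\mathcal A_a$ contains a nonzero multiple of the cosine, so Lemma 8 applies and gives (II). Lemma 2, applied to $\sin u/(iy-\sin u)$, gives $|F(iy)|\lesssim e^{-\ell}$ for $y>s$, and hence (I). Now combine (8) with Lemma 8(ii). □

**Proof of Theorem 3(ii).** Again assume positive precision, so that (I) and (II) hold and $\tau(V)<\infty$. Then $V$ is finite and $\mu$ has mass $M>0$. Pass to a subsequence with $\kappa/\ell\to\bar\kappa\in[0,\infty]$. By interlacing, $p/\ell\to M$, and $\mu$ is also the limiting zero distribution of $\varphi_p$. Lemma 8(iii) excludes $\bar\kappa=0$.

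Suppose $\bar\kappa=\infty$, and fix a small $\eta>0$. For $\deg P\le p$, Chebyshev's growth bound and the arc inequality in the proof of Lemma 1 give

$$\max_{[-1,1]}P^2\le e^{C_\eta\ell}\int_{-\eta}^\eta P(\sin u)^2du.$$

Since $K(2\eta)/K(\eta)=e^{-\kappa(\cos\eta-\cos2\eta)}$, it follows that $|\int xP^2d\nu|\le\{2\eta+o(1)\}\int P^2d\nu$. If $y$ is a zero of $\varphi_p$, then $P=\varphi_p/(x-y)$ satisfies $\int xP^2d\nu=y\int P^2d\nu$. So all zeros of $\varphi_p$ tend to $0$, and $\mu=M\delta_0$. This contradicts $V\ge0$.

Hence $0<\bar\kappa<\infty$. Define $b\in(0,1)$ by $\bar\kappa N(b)=M$, and take $V_0$ from (6). Changing $\kappa$ and $p$ by $o(\ell)$ alters (a) and (b) only by factors $n^{o(1)}$, locally uniformly.

By (a), $|\varphi_p|\lesssim e^{\ell V_0}$. By (b), $\int T^2d\nu\lesssim1$. The monic multiple of $\varphi_p$ has minimal norm, so the leading coefficient of $\varphi_p$ is at least $e^{\ell\{C_0-o(1)\}}$. Therefore

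$$\int\log|z-x|\,d\mu(x)\le\int\log|z-x|\,d\mu_0(x),\qquad z\notin[-1,1].$$

The difference is harmonic and vanishes at infinity, so it is zero by the maximum principle. Thus $V-V_0$ is constant. Both $V(iy)$ and $V_0(iy)$ tend to zero as $y\downarrow0$, so $V=V_0$.

By (6), conditions (I) and (II) give $\tau(V)\bar h_1(b)\ge1$ and $\tau(V)\bar h_2(b)\ge1$ respectively. Lemma 8(ii) completes the proof. □

**Proof of Theorem 4.** Since $p\ge1$, constants and $\sin u$ are reproduced. So the bias is a nonzero multiple of the bias at $\cos u$, and Lemma 8 applies. The bound $c_U^\infty$ follows from the second part of (8).

In the preceding proof, the identification $V=V_0$ did not use (I). Condition (II) then gives the bound $c_V^\infty$. For attainment, note that the function belongs to every $\mathcal A_a$ when $B$ is large enough. □

**Proof of Theorem 5.** (i) For uniform $f$, kernel $F_1$ and even $p$, we have

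$$S(\sin u)=2\pi\Big(1+2\sum_{j=1}^{p/2}\cos2ju\Big)=2\pi\frac{\sin\{(p+1)u\}}{\sin u}.$$

Indeed, the term $\cos u$ in $F_1$ integrates to zero against any function of $\sin u$, and the remaining integral of $P(\sin u)$ is $\{P(\sin0)+P(\sin\pi)\}/2$. Thus $K(0)S(0)=(p+1)/\{\pi f(0)\}$. By Lemma 2 the variance is at most $\{(1+\epsilon)/a+o_p(1)\}\rho_n$.

For $e_j(u)=e^{iju}$ put $r_j(u):=(1-\cos u)\{e_j(u)-e_j(\pi-u)\}/2$. The difference $e_j-r_j$ is invariant under $u\mapsto\pi-u$. It is therefore a sine-polynomial of degree at most $|j|+1$, and it equals $1$ at $u=0$. On the other hand,

$$K(u)r_j(u)=\frac{\sin^2u\,\{e_j(u)-e_j(\pi-u)\}}{4\pi}$$

changes sign under this reflection. For $|j|<p$, it follows that $r_j$ is the residual in (5), and that the bias at $e_j$ equals

$$\boldsymbol\varphi(0)^{\mathsf T}\boldsymbol\xi_j+\boldsymbol\varphi(0)^{\mathsf T}(\boldsymbol G^{-1}-\boldsymbol I)\boldsymbol\xi_j.$$

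The first term is an average of centred variables $KSr_j$, each bounded by $1$, so its mean modulus is at most $e^{-\ell}$. In the second term, $\mathbb E|\boldsymbol\xi_j|\lesssim e^{-\ell}$ uniformly in $j$, and $|\boldsymbol\varphi(0)|\,\|\boldsymbol G^{-1}-\boldsymbol I\|=o_p(1)$.

For $|j|\ge p$ the bias is at most $1+\sum|W_i|=O_p(\ell^{1/2})$. The Fourier coefficients of any $m\in\mathcal A_a$ are bounded by $Be^{-a|j|}$. Summing over $j$, the maximal bias is $O_p(e^{-\ell}+\ell^{1/2}e^{-ap})=O_p(e^{-\ell})$, whose square is $o_p(\rho_n)$.

(ii) For $F_1$ we have $K(\pi-d)/K(0)=\sin^2(d/2)$. For a wrapped Cauchy kernel this ratio is at least $H^{-2}$. In both cases, positive precision would contradict Lemma 8(iii). □
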